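# Quantum-Inspired Principal Component Regression on Collinear Data: Below the Quartic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a classical algorithm for principal component regression whose query complexity, under norm-based sampling access, is controlled by the nuclear norm of the data. Let $K=\|X\|_F^2/\sigma_k^2$. Earlier dimension-free algorithms use at least order $K^2$ queries, while quantum algorithms solve rank-$k$ linear systems with about $\sqrt K$. This quartic gap was recently proved tight for well-conditioned matrices. We show that it shrinks to a quadratic gap as the data become collinear. At fixed accuracy and spectral gap, our algorithm makes
$$\tilde O\big(\|X_k\|_*^2/\sigma_k^2+\|X-X_k\|_F^4/\sigma_k^4\big)$$
queries, which is $\tilde O(kK)$ for matrices of rank $k$. The bound is optimal for linear systems with a power-law spectrum $\sigma_l^2\asymp l^{-\alpha}$, $\alpha\ge1$, where the quantum query speedup has exponent exactly $\max\{2,4/\alpha\}$. For matrices with $d$ columns, $\log^2K\le d\le K$, we prove that the classical query complexity is $\tilde\Theta(\sqrt d\,K+d^2)$.

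**Keywords:** Principal Component Regression · Quantum Machine Learning · Sampling · Ridge Leverage Scores

## 1 Introduction

Principal component analysis replaces a data matrix $X=\sum_l\sigma_lu_lv_l^T\in\mathbb R^{n\times d}$ by its best rank-$k$ approximation $X_k$. Ordinary least squares fits a response $y$ with the coefficients $X^+y$. These coefficients are unstable when the variables are *collinear*, that is, when the singular values decay quickly. Principal component regression (PCR) controls the instability by using
$$\beta=X_k^+y .$$
Least squares is the case $k=\operatorname{rank}X$.

Chen et al. [9] showed that PCR can be approximated in time polylogarithmic in $n$ when $X$ and $X^T$ are stored in a data structure for norm-based sampling. Their running time is polynomial in $d$ and of high degree in the norms of $X$ and its inverse singular values. The main such parameter is
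$$K=\|X\|_F^2/\sigma_k^2 .$$
It can be large because many directions matter, or because a few directions are much stronger than the $k$-th. The second cause is collinearity, the problem that PCR was designed for. Earlier quantum-inspired bounds charge at least $K^2$ for either cause. We show that collinearity is much cheaper.

### 1.1 Related Work

Quantum-inspired linear algebra began with Tang [22] and was made into a general framework by Chia et al. [12]. Later work on regression and singular value thresholding lowered the dependence on $K$ [16, 11, 4, 10]. The best dimension-free bounds are $K^2$ times powers of the condition number and the inverse error. If dependence on $d$ is allowed, randomized Kaczmarz solves consistent systems with $\tilde O(dK)$ queries [21]. Quantum algorithms sample from the solution of such a system with $\tilde O(\sqrt K)$ queries [8].

Chakrabarti, Herman, Kim and Ozgul [7] recently proved a classical lower bound of $\Omega(K^2/\log K)$, using matrices of constant condition number. The size of the gap matters, since quadratic speedups are not expected to survive the overhead of early error correction, while quartic ones may [3].

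Our algorithm samples by ridge leverage scores [2, 13]. Chepurko et al. [11] connected these scores to norm-based sampling, but they first reduce to a submatrix with order $K$ rows and columns. Refining the scores while halving the ridge parameter is an idea of Kapralov et al. [17] and Rudi et al. [20]. Those works use linear sketches or exact kernel evaluations, and our model provides neither.

Removing heavy entries from a sampled submatrix appears in [5], resolvents are used for PCR in [15], and sketched PCR is analysed in [19]. Our second algorithm relies on the fact that a bounded quadratic form can be estimated with $O(\sqrt d)$ queries [1, 6].

### 1.2 Our Methods and Result

Throughout, $\sigma=\sigma_k>0$ and $\sigma_{k+1}^2\le(1-\gamma)\sigma^2$ for a given $\gamma\in(0,1]$. We measure error against
$$Z=\|\beta\|+\|y-X\beta\|/\sigma .$$
Thus $Z\le2\|y\|/\sigma$ always, and $Z=\|\beta\|$ when $y=X\beta$. Define
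$$D=k+\frac{\|X-X_k\|_F^2}{\sigma^2},\qquad \Phi_m=\Big(\sum_{l\le k}(\sigma_l/\sigma)^{2/m}+\frac{\|X-X_k\|_F^2}{\sigma^2}\Big)^m .$$
Then $\Phi_1=K$, and the sum over $l\le k$ in $\Phi_2$ is $\|X_k\|_*/\sigma$, where $\|\cdot\|_*$ is the nuclear norm. Hölder's inequality gives $\Phi_m\le KD^{m-1}$, and $D\le\min\{K,d\}$.

The algorithm follows these steps.

1. Start at $\lambda=\|X\|_F^2$, where the ridge scores are the squared row and column norms.
2. Halve $\lambda$. Estimate the new score of a row by regressing it on a few sampled rows and measuring the residual. Treat columns in the same way.
3. Sample by the new scores, discarding most candidates at the early, cheap levels.
4. Once $\lambda$ is well below $\sigma^2$, solve PCR on about $D$ rows and $D$ columns.

The difficulty lies in step 2. A residual can be much smaller than its row, and it can be concentrated on a few coordinates, even ones where the row is zero. We find its mass by writing it as a telescoping sum over the levels. Each term is sampled from a pool of columns that all rows share.

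**Theorem 1.** *Let $\epsilon\in(0,1)$. Given $k$, $\gamma$, $SQ(X)$, $SQ(X^T)$ and entry access to $y$, a classical algorithm produces, with probability at least $0.999$, a description of a vector $\hat\beta$ with $\|\hat\beta-\beta\|\le\epsilon Z$. It uses*
$$\tilde O(\Phi_2)\operatorname{poly}\big(\tfrac1{\epsilon\gamma}\big)\ \text{queries}\qquad\text{and}\qquad \tilde O(\Phi_3)\operatorname{poly}\big(\tfrac1{\epsilon\gamma}\big)\ \text{operations}.$$
*An entry of $\hat\beta$ can be computed within the same bounds. An exact sample from $\mathcal D_{\hat\beta}$ costs, in expectation, $O(Z^2/\|\hat\beta\|^2)$ times these bounds.*

The algorithm needs no knowledge of the singular values. For tall matrices, the setting of [9], we have a second bound.

**Theorem 2.** *Given $k$, $\gamma$, $SQ(X)$ and entry access to $y$, a classical algorithm outputs, with probability at least $0.999$, an explicit vector $\hat\beta$ with $\|\hat\beta-\beta\|\le\epsilon Z$. It makes $\tilde O(\sqrt d\,K+dD)\operatorname{poly}(\frac1{\epsilon\gamma})$ queries.*

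Each theorem is optimal on a natural class.

**Theorem 3.**

*(a) Fix $\alpha\ge1$ and a large enough constant $C_\alpha$. Consider consistent systems $X\beta=y$ of rank $k$ in which $\sigma_l^2$ is within a factor $C_\alpha$ of $l^{-\alpha}$ for all $l\le k$. Sampling from $\mathcal D_\beta$ within total variation distance $1/100$ has classical query complexity $\tilde\Theta(k^{\max\{\alpha,2\}})$ and quantum query complexity $\tilde\Theta(k^{\alpha/2})$.*

*(b) Let $K$ be large and $\log^2K\le d\le K$. Consider PCR with $d$ columns, $\gamma=1/2$ and $\|X\|_F^2/\sigma_k^2\le K$. Achieving error $Z/200$ with probability $0.999$ has classical query complexity $\tilde\Theta(\sqrt d\,K+d^2)$.*

*The lower bounds use matrices of size polynomial in $k$ or $K$, and they hold even when $y$ is known.*

In (a) we have $K=\tilde\Theta(k^\alpha)$, so earlier dimension-free algorithms need at least order $k^{2\alpha}$ queries. The speedup is quartic only at $\alpha=1$, and it is quadratic for every $\alpha\ge2$. For $\alpha\ge3$ our operation count $\tilde O(K)$ is optimal as well.

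## 2 Preliminaries

We write $x_i$ for row $i$ of $X$, viewed as a column vector, and put $F=\|X\|_F^2$ and $A=X^TX$. Zero rows and columns are ignored. For a nonzero vector $x$, let $\mathcal D_x(j)=x(j)^2/\|x\|^2$.

The matrix $I_B$ is the coordinate projector onto a set $B$. A scalar added to a matrix means a multiple of the identity, and $\pm M\preceq N$ means $-N\preceq M\preceq N$. For $G\succeq0$, $G_k^+$ is the pseudoinverse of the best rank-$k$ approximation of $G$.

Let $L=\lceil C\log(nd)\rceil$ for a large constant $C$. The notation $\tilde O$ hides powers of $L$. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(L)}$. This permits union bounds over all rows, columns, levels and repetitions below.

For $\lambda>0$, let $P_\lambda$ project onto the span of the $v_l$ with $\sigma_l^2>\lambda$, and let $Q_\lambda=I-P_\lambda$. The *scores* of row $i$ and column $j$, and the effective dimension, are
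$$\rho_\lambda(i)=\sum_l\min\{\lambda,\sigma_l^2\}u_l(i)^2,\quad \rho_\lambda(j)=\sum_l\min\{\lambda,\sigma_l^2\}v_l(j)^2,\quad D_\lambda=\sum_l\min\{1,\sigma_l^2/\lambda\}.$$
The following facts are immediate from the singular value decomposition.

- The row scores sum to $\lambda D_\lambda$, as do the column scores. Also $D_\lambda\ge D_F=1$ for $\lambda\le F$.
- As $\lambda$ grows, $\rho_\lambda$ is nondecreasing and $\rho_\lambda/\lambda$ is nonincreasing. The score $\rho_F$ is the squared norm of the row or column.
- $\rho_\lambda(i)/2\le\lambda x_i^T(A+\lambda)^{-1}x_i\le\rho_\lambda(i)$, and $\|Q_\lambda x_i\|^2\le\rho_\lambda(i)$.
- $\rho_\lambda(j)=\lambda P_\lambda(j,j)+\|(XQ_\lambda)(\cdot,j)\|^2$.

For $m\ge1$, $\eta\in(0,1]$ and $\lambda\ge\eta\sigma^2$, we have
$$\lambda D_\lambda^m\le\eta^{1-m}\sigma^2\Phi_m. \tag{1}$$
Indeed, the $l$-th term of $\lambda^{1/m}D_\lambda$ is at most $\sigma_l^{2/m}$, and also at most $\sigma_l^2(\eta\sigma^2)^{1/m-1}$. Use the first bound for $l\le k$ and the second for $l>k$. Taking $\lambda=F$ shows that $\Phi_m\ge K$.

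A *sample with intensity $p$* is a multiset that contains each index $i$ an independent $\mathrm{Poisson}(p(i))$ number of times. We identify a row sample with the matrix whose rows are $x_i^T/\sqrt{p(i)}$, one for each occurrence of $i$.

## 3 Linear Algebra via Sampling

### 3.1 Data Structure

We use the same binary trees as [22, 9], without modification. Access $SQ(X)$ allows the following queries:

- read an entry, a row norm, or $F$;
- draw a row $i$ with probability $\|x_i\|^2/F$;
- draw from $\mathcal D_{x_i}$ for a given $i$.

Each takes $O(\log nd)$ time in the trees. Reading an entry of $y$ also counts as a query. Quantum algorithms have the coherent versions of these operations, as in [7].

We count real arithmetic and scalar random draws at unit cost. Diagonalizing a symmetric matrix of order $m$ costs $O(m^3)$.

### 3.2 Technical Lemmas

The first lemma is the matrix Bernstein inequality [23]. The Poisson form follows by splitting each index into many Bernoulli trials and taking a limit.

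**Lemma 1.** *Let $M_i\succeq0$ be supported on a common subspace of dimension at most $\max\{n,d\}$. Suppose that $\sum_iM_i\preceq I$ and $\|M_i\|\le\delta^2p(i)/L$, where $\delta\le1$. Then w.h.p. a sample with intensity $p$ satisfies $\big\|\sum_{i\in\mathrm{sample}}M_i/p(i)-\sum_iM_i\big\|\le\delta$.*

In the next two lemmas $\lambda$ is fixed, and we drop it from $\rho$, $P$ and $Q$. For a row sample $R$, put
$$G=RR^T,\qquad c_j=R(\cdot,j),\qquad \tau(j)=c_j^T(G+\lambda)^{-1}c_j,$$
$$f_x(z)=\|x-R^Tz\|^2+\lambda\|z\|^2 .$$
Row sampling can inflate the scores of some columns. Lemma 2 shows that these columns are harmless.

**Lemma 2.** *Let $R$ have intensity $p\ge L\rho/(\delta^2\lambda)$, where $\delta\le1/2$. For $\Lambda\ge1$, let*
$$B=\{j:\|(RQ)(\cdot,j)\|^2>\Lambda\rho(j)\}.$$
*Each column lies in $B$ with probability at most $1/\Lambda$. W.h.p. $\pm(R^TR-A)\preceq\delta(A+\lambda)$, and for all $\Lambda,x,z$ the vector $e=x-R^Tz$ satisfies*
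$$\|I_Be\|\le\sqrt{2/\Lambda}\,\|e\|+\|I_BQx\|+\sqrt{2\lambda}\,\|z\|, \tag{2}$$
$$(e-Qx)(j)^2\le2\Lambda\,\rho(j)f_x(z)/\lambda\qquad(j\notin B). \tag{3}$$
*In particular,*
$$RI_BR^T\preceq\tfrac4\Lambda G+4\lambda,\qquad \tau(j)\le2\Lambda\rho(j)/\lambda\quad(j\notin B). \tag{4}$$

*Proof.* Let $w(j)=\|(RQ)(\cdot,j)\|^2/\rho(j)$. Then $\mathbb Ew(j)\le1$, and Markov's inequality gives the first claim.

Lemma 1, applied to $(A+\lambda)^{-1/2}x_ix_i^T(A+\lambda)^{-1/2}$, gives the spectral bound. It follows that $\|RQ\|^2\le2\lambda$.

Apply Lemma 1 again, to
$$M_i=\sum_j\frac{(XQ)(i,j)^2}{\rho(j)}P(\cdot,j)P(\cdot,j)^T .$$
These matrices satisfy $\sum_iM_i\preceq P$ and $\|M_i\|\le\|Qx_i\|^2/\lambda\le\rho(i)/\lambda$. Hence w.h.p. $\sum_jw(j)P(\cdot,j)P(\cdot,j)^T\preceq2I$, and so $\|I_BP\|^2\le2/\Lambda$.

Now write $e=Pe+Qx-QR^Tz$. The triangle inequality gives (2). For $j\notin B$,
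$$|(e-Qx)(j)|\le\sqrt{\rho(j)/\lambda}\,\|e\|+\sqrt{\Lambda\rho(j)}\,\|z\|,$$
and Cauchy–Schwarz gives (3). Setting $x=0$ in (2) and (3) gives (4). ∎

**Lemma 3.** *Let $R$ satisfy the high-probability conclusions of Lemma 2. Draw a column sample $J$ with intensity $q\ge L^2\rho/\lambda$, and put $G_J=\sum_{j\in J}c_jc_j^T/q(j)$. Then w.h.p. $G_J+\lambda\succeq(G+\lambda)/20$.*

*For a fixed row $x=x_i$, let $z=(G_J+\lambda)^{-1}\sum_{j\in J}c_jx(j)/q(j)$. With probability at least $1-2/L^2$,*
$$\rho(i)/3\le f_x(z)\le L^3\rho(i).$$

*Proof.* Take $\Lambda=8$. By (4), $RI_{B^c}R^T+\lambda\succeq(G+\lambda)/10$, and $\tau(j)\le16\rho(j)/\lambda$ outside $B$. Apply Lemma 1 with error $1/20$ to the matrices $(G+\lambda)^{-1/2}c_jc_j^T(G+\lambda)^{-1/2}$ for $j\notin B$. Sampled columns in $B$ only increase $G_J$, so the first claim follows.

Let $z^*$ minimize $f_x$. Then
$$f_x(z^*)=\lambda x^T(R^TR+\lambda)^{-1}x\in[\rho(i)/3,\,2\rho(i)].$$
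The vector $z$ minimizes the sampled objective
$$\tilde f(z')=\sum_{j\in J}(x-R^Tz')(j)^2/q(j)+\lambda\|z'\|^2 .$$
Both objectives are quadratic, so with $\Delta=z-z^*$,
$$f_x(z)-f_x(z^*)=\Delta^T(G+\lambda)\Delta\le20\,\Delta^T(G_J+\lambda)\Delta\le20\tilde f(z^*).$$
Since $\mathbb E\tilde f(z^*)=f_x(z^*)$, Markov's inequality gives $\tilde f(z^*)\le L^2f_x(z^*)$ except with probability $1/L^2$. ∎

The last lemma is a perturbation bound that does not involve the largest eigenvalue.

**Lemma 4.** *Let $G,\hat G\succeq0$. Suppose that the $k$-th eigenvalue of $G$ is $s>0$ and the next is at most $(1-\gamma)s$. Put $M=G+s$, and suppose that $\pm(\hat G-G)\preceq\eta M$ with $\eta\le\gamma/100$. Then the top-$k$ spectral projectors satisfy $\|\hat\Pi-\Pi\|=O(\eta/\gamma)$, and*
$$\|M^{1/2}(\hat G_k^+-G_k^+)M^{1/2}\|=O(\eta/\gamma),\qquad\|M^{1/2}\hat G_k^+M^{1/2}\|=O(1).$$

*Proof.* Scale so that $s=1$. Put $U=M^{-1}$ and $\hat U=(\hat G+1)^{-1}$. Then $\|M^{1/2}(\hat U-U)M^{1/2}\|\le2\eta$. Hence $\hat U-U$ and $M^{1/2}(\hat U-U)$ also have norm at most $2\eta$.

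The eigenvalues of $U$ are at most $1/2$ on the range of $\Pi$, and at least $1/2+\gamma/4$ on its complement. The Davis–Kahan theorem [14] therefore gives $\|\hat\Pi-\Pi\|=O(\eta/\gamma)$.

The inverses of $\Pi-U$ and $\hat\Pi-\hat U$ have norm at most $3$, so they differ by $O(\eta/\gamma)$. Checking each eigenvalue gives the identity
$$G_k^+=U+U(\Pi-U)^{-1}U,$$
and likewise with hats. Multiply both identities by $M^{1/2}$ on each side and compare them term by term, using $\|M^{1/2}U\|\le1$. This gives the first displayed bound. The second follows from $\|M^{1/2}G_k^+M^{1/2}\|\le2$. ∎

### 3.3 Sampling by Scores

Let $\lambda_t=F/2^t$ for $0\le t\le2\log_2(nd)$. We write $\rho_t,P_t,Q_t,D_t$ for the objects at level $\lambda_t$. There are at most $L/1000$ levels. Put
$$W_m(\ell)=\sum_{t\le\ell}\lambda_tD_t^m/\lambda_\ell .$$

Functions $\hat\rho_0\ge\hat\rho_1\ge\dots\ge\hat\rho_\ell$ on the rows and columns are *valid* if $\hat\rho_0=\rho_0$ and the following hold for every $s\le\ell$ and every row or column $i$.

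- $\rho_s(i)\le\hat\rho_s(i)\le L^7\rho_s(i)$.
- Given the earlier values at $i$, evaluating $\hat\rho_s(i)$ takes
$$\tilde O\Big(\sum_{t\le s}D_t\frac{\rho_t(i)}{\rho_s(i)}\Big)\ \text{queries and}\ \ \tilde O\Big(\sum_{t\le s}D_t^2\frac{\rho_t(i)}{\rho_s(i)}\Big)\ \text{operations}. \tag{5}$$

Small scores are expensive to evaluate, but they are rarely needed.

**Lemma 5.** *Given valid functions and $c\ge1/\lambda_\ell$, a row or column sample with intensity $c\hat\rho_\ell$ can be drawn with $\tilde O(c\lambda_\ell W_2(\ell))$ queries and $\tilde O(c\lambda_\ell W_3(\ell))$ operations in expectation.*

*Proof.* Draw $\mathrm{Poisson}(cF)$ indices by squared norm. Give each occurrence of $i$ a uniform height in $[0,\rho_0(i)]$. Evaluate $\hat\rho_1(i),\hat\rho_2(i),\dots$ in turn, and discard the occurrence as soon as its height exceeds the current value. The survivors have intensity $c\hat\rho_\ell$.

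The expected number of evaluations of $\hat\rho_s(i)$ is $c\hat\rho_{s-1}(i)=\tilde O(c\rho_s(i))$. This cancels the denominator in (5). Now sum over $i$, using $\sum_i\rho_t(i)=\lambda_tD_t$. ∎

Suppose that $\hat\rho_0,\dots,\hat\rho_{\ell-1}$ are valid. Put $a_t=\hat\rho_{t-1}$, so that
$$\rho_t\le\rho_{t-1}\le a_t\le2L^7\rho_t\qquad(1\le t\le\ell).$$
Algorithm 1 estimates the row scores at level $\ell$. For columns we apply it to $X^T$.

---

**Algorithm 1: Estimating the row scores at level $\ell$**

*Preparation.* Do the following independently for $t=1,\dots,\ell$. The matrix $R_0$ is empty.

1. Draw a row sample $R_t$ with intensity $4La_t/\lambda_t$ and a column sample $J_t$ with intensity $L^2a_t/\lambda_t$. Read $R_t$ on $J_t$.
2. Draw *pool $t$*, a column sample with intensity $\bar c\,a_t$, where $\bar c=4L^{23}/\lambda_\ell$. Give each member a uniform tag in $[0,\bar c]$ and sort by tag. Read the columns of $R_t$ and $R_{t-1}$ that belong to the pool.

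*Evaluation at the row $x=x_i$.*

3. For each $t$, read $x$ on $J_t$ and compute the vector $z_t$ of Lemma 3. Define, without computing them, $e_0=m_0=x$ and
$$e_t=x-R_t^Tz_t,\qquad m_t=e_t-e_{t-1}=R_{t-1}^Tz_{t-1}-R_t^Tz_t .$$
4. Put $\nu=2L^{10}/a_\ell(i)$ and $b_t(j)=L^6a_t(i)a_t(j)/\lambda_t$. Generate points $(j,h)$ from the following sources.
   - *Source $0$.* Draw columns with intensity $\nu x(j)^2$. Give each a uniform height $h\in[0,x(j)^2]$.
   - *Source $s\ge1$.* Take the members of pool $s$ with tag at most $\nu L^6a_s(i)/\lambda_s$. Give each a uniform height $h\in[0,b_s(j)]$, and discard it if $h>m_s(j)^2$. This needs no queries.
5. For each remaining point of source $s$, evaluate $e_t(j)$ for $t=\max\{s,1\},\dots,\ell$ in turn. Discard the point as soon as $h>e_t(j)^2$. If some $e_t$ is evaluated more than $\nu L^6a_t(i)$ times in total, abort and return $0$.
6. Return $42\,(L^2N/\nu+\lambda_\ell\|z_\ell\|^2)$, where $N$ is the number of surviving points.

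---

**Lemma 6.** *Let $\hat\rho_\ell$ be the minimum of $\hat\rho_{\ell-1}$ and the median of $L$ independent copies of Algorithm 1. Then w.h.p. $\hat\rho_0,\dots,\hat\rho_\ell$ are valid. The preparation takes $\tilde O(W_2(\ell))$ queries and $\tilde O(W_3(\ell))$ operations in expectation.*

The randomness of steps 3–6 is regarded as drawn in advance for every index. In the implementation it is drawn on first use and the result is stored. Thus $\hat\rho_\ell$ is a fixed function when later samples are drawn.

*Proof.* Condition on the earlier functions. Fix $i$ and one copy of the algorithm. We show that its output lies in $[\rho_\ell(i),L^7\rho_\ell(i)]$ with probability $1-O(1/L)$. The median is then correct for all indices w.h.p.

Let $B_t$ be the set of Lemma 2 for $R_t$ with $\Lambda=L^2$, and let $B=\bigcup_tB_t$. Except with probability $O(1/L)$, Lemmas 2 and 3 hold at all levels. In particular,
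$$\rho_t(i)/3\le\|e_t\|^2+\lambda_t\|z_t\|^2\le L^3\rho_t(i)\qquad(1\le t\le\ell). \tag{6}$$

*What is counted.* The tag threshold in step 4 is at most
$$4L^{23}\frac{\rho_s(i)}{\lambda_s\rho_\ell(i)}\le\bar c,$$
so the selected members of pool $s$ have intensity exactly $\nu b_s$. Put $b_0=\infty$ and
$$g_s(j)=\min\{m_s(j)^2,\ b_s(j),\ e_s(j)^2,\dots,e_\ell(j)^2\},\qquad\Gamma=\sum_{s=0}^\ell\sum_jg_s(j).$$
A point of source $s$ survives exactly when $h\le g_s(j)$. Ignore the abort rule for now. Given the $R_t$ and $J_t$, the count $N$ is then Poisson with mean $\nu\Gamma$. Also $\Gamma\le L\|e_\ell\|^2$.

*The sources cover the residual outside $B$.* Fix $j\notin B$. For $t\ge1$,
$$m_t=(e_t-Q_tx)-(e_{t-1}-Q_{t-1}x)-P_tQ_{t-1}x .$$
By (3) and (6), the squared $j$-th entry of each of the first two terms is at most $2L^5a_t(i)a_t(j)/\lambda_t$. For $t=1$ the second term vanishes, since $Q_0=I$. The squared $j$-th entry of the third term is at most
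$$P_t(j,j)\|Q_{t-1}x\|^2\le a_t(i)a_t(j)/\lambda_t .$$
Therefore $m_t(j)^2\le b_t(j)$.

Suppose that $\theta=|e_\ell(j)|>0$. Put $e_{-1}=0$, and let $t_0\ge-1$ be the last level with $|e_{t_0}(j)|<\theta/2$. Then $\sum_{s>t_0}|m_s(j)|\ge\theta/2$, so some $s>t_0$ has $|m_s(j)|\ge\theta/L$. Every $t\ge s$ has $|e_t(j)|\ge\theta/2$. Hence $g_s(j)\ge\theta^2/L^2$. Summing over $j\notin B$ gives
$$\|I_{B^c}e_\ell\|^2\le L^2\Gamma. \tag{7}$$

*The set $B$ hides little.* Write $f=\|e_\ell\|^2+\lambda_\ell\|z_\ell\|^2$. The set $B'=\bigcup_{t<\ell}B_t$ is independent of $e_\ell$, and it contains each column with probability at most $1/L$. The set $B_\ell$ contains each column with probability at most $1/L^2$. By Markov's inequality, except with probability $O(1/L)$,
$$\|I_{B'}e_\ell\|^2\le f/100,\qquad\|I_{B_\ell}Q_\ell x\|^2\le\rho_\ell(i)/300\le f/100 .$$
Together with (2), this gives $\|I_Be_\ell\|\le0.3\sqrt f+\sqrt{2\lambda_\ell}\,\|z_\ell\|$. By (7),
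$$f\le L^2\Gamma+0.18f+5\lambda_\ell\|z_\ell\|^2 .$$
Thus $Y=L^2\Gamma+\lambda_\ell\|z_\ell\|^2$ satisfies $f/7\le Y\le L^3f$. By (6),
$$\rho_\ell(i)/21\le Y\le L^6\rho_\ell(i).$$

*Concentration.* The quantity $L^2N/\nu+\lambda_\ell\|z_\ell\|^2$ has mean $Y$. Since $\nu\ge L^3/\rho_\ell(i)$, its variance is $L^4\Gamma/\nu\le21Y^2/L$. It therefore lies in $[Y/2,3Y/2]$ except with probability $O(1/L)$. The output is then in the required interval.

*The abort rule.* The vector $e_t$ is evaluated only at points of source $t$ with $h\le m_t(j)^2$, and at points of earlier sources with $h\le e_{t-1}(j)^2$. By (6), the expected number of these points is at most
$$\nu(\|m_t\|^2+t\|e_{t-1}\|^2)\le\nu L^4a_t(i).$$
By Markov's inequality and a union bound over $t$, the algorithm aborts with probability at most $1/L$.

*Cost.* W.h.p. $R_t$ and $J_t$ have size $\tilde O(D_t)$. Step 3 then takes $\tilde O(D_t)$ queries and $\tilde O(D_t^2)$ operations at level $t$. Step 5 evaluates $e_t$ at most $\tilde O(\rho_t(i)/\rho_\ell(i))$ times, each at cost $\tilde O(D_t)$. This count also covers the points of source $0$. W.h.p., for every $i$, step 4 scans $\tilde O(D_s\rho_s(i)/\rho_\ell(i))$ members of pool $s$, each with $\tilde O(D_s)$ operations. These bounds give (5).

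In the preparation, all samples come from Lemma 5 with $c=\tilde O(1/\lambda_\ell)$; a smaller intensity is obtained by discarding members at random. Pool $t$ has $\tilde O(\lambda_tD_t/\lambda_\ell)$ members, and each costs $\tilde O(D_t)$ queries to read. The matrix inversions cost $\tilde O(D_t^3)$. ∎

The accuracy of Algorithm 1 does not depend on the slack in the earlier estimates. The logarithmic factors therefore do not compound from level to level.

## 4 Main Algorithm

Let $\delta=c_0\epsilon^2\gamma$ for a small absolute constant $c_0$.

---

**Algorithm 2: Quantum-inspired PCR**

For $\ell=1,2,\dots,\lfloor2\log_2(nd)\rfloor$, with $\lambda=\lambda_\ell$:

1. Build $\hat\rho=\hat\rho_\ell$ by Lemma 6.
2. Draw a row sample $R$ with intensity $p=L\hat\rho/(\delta^2\lambda)$. Let $\tilde y$ have the corresponding entries $y(i)/\sqrt{p(i)}$.
3. Draw $L$ independent column samples $J_1,\dots,J_L$ with intensity $L^2\hat\rho/\lambda$. Define, without listing it, the set
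$$E=\Big\{j:\ \max_h\,c_j^T(G_{J_h}+\lambda)^{-1}c_j\le\frac{40\hat\rho(j)}{\delta\lambda}\Big\}.$$
4. Draw a column sample with intensity $q=80L\hat\rho/(\delta^3\lambda)$. Let $\hat G$ be the sum of $c_jc_j^T/q(j)$ over its members that lie in $E$.
5. If the $k$-th eigenvalue of $\hat G$ is at least $\lambda/\delta$, compute $z=\hat G_k^+\tilde y$, output $\hat\beta=I_ER^Tz$ in this implicit form, and stop.

If the loop ends, read all of $X$ and $y$ and compute $\beta$ exactly.

---

**Proof of Theorem 1.** We bound the error first and the cost afterwards. By Lemma 6, w.h.p. the score functions are valid at every level reached.

*The sampled Gram matrix.* Fix a level, and let $B$ be the set of Lemma 2 with $\Lambda=1/\delta$. By Lemma 3, the maximum in step 3 is at most $20\tau(j)$.

W.h.p. it is also at least $\tau(j)/2$ for every $j$. To see this, put $u=(G+\lambda)^{-1}c_j$. Then $\mathbb E\,u^T(G_{J_h}+\lambda)u=\tau(j)$, so each $h$ has $u^T(G_{J_h}+\lambda)u\le2\tau(j)$ with probability at least $1/2$. For such an $h$, Cauchy–Schwarz gives
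$$\tau(j)^2=(c_j^Tu)^2\le2\tau(j)\,c_j^T(G_{J_h}+\lambda)^{-1}c_j .$$

By (4), it follows that $E\supseteq B^c$. Hence
$$0\preceq RI_{E^c}R^T\preceq4\delta G+4\lambda,\qquad\tau(j)\le\frac{80\hat\rho(j)}{\delta\lambda}\quad(j\in E). \tag{8}$$
Lemma 1 gives $\pm(\hat G-RI_ER^T)\preceq\delta(G+\lambda)$. Therefore
$$\pm(\hat G-G)\preceq5\delta G+5\lambda. \tag{9}$$

*The stopping level.* The matrices $G$ and $R^TR$ have the same nonzero eigenvalues. By Lemma 2 and (9), the $k$-th eigenvalue of $\hat G$ is within $7\delta\sigma^2+6\lambda$ of $\sigma^2$. So the test in step 5 fails when $\lambda>2\delta\sigma^2$ and succeeds when $\lambda\le\delta\sigma^2/2$. The algorithm can stop only at a level with
$$\delta\sigma^2/4<\lambda\le2\delta\sigma^2,$$
and there are at most three such levels.

*Error from the rows.* Let $\varphi=y-X\beta$, and let $\tilde\varphi$ be its sampled version, so that $\tilde y=R\beta+\tilde\varphi$. Put $M=A+\sigma^2$ and $\xi=R^T\tilde\varphi-X^T\varphi$. At each of the possible stopping levels, $\mathbb E\|\tilde\varphi\|^2\le\|\varphi\|^2$ and
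$$\mathbb E\|M^{-1/2}\xi\|^2=\sum_i\frac{\varphi(i)^2\,x_i^TM^{-1}x_i}{p(i)}\le\delta^2\|\varphi\|^2 .$$
With probability at least $1-10^{-4}$, all these levels therefore have $\|\tilde\varphi\|=O(\|\varphi\|)$ and $\|M^{-1/2}\xi\|=O(\delta\|\varphi\|)$.

Let $\tilde A=R^TR$, and let $\Pi,\tilde\Pi$ be the top-$k$ projectors of $A,\tilde A$. The PCR solution of the sampled problem is
$$\beta'=\tilde A_k^+R^T\tilde y=R^TG_k^+\tilde y .$$
Since $\Pi\beta=\beta$ and $A_k^+X^T\varphi=0$,
$$\beta'-\beta=(\tilde\Pi-\Pi)\beta+(\tilde A_k^+-A_k^+)X^T\varphi+\tilde A_k^+\xi .$$
Apply Lemma 4 to $A$ and $\tilde A$, using $\|M^{-1/2}\|\le1/\sigma$ and $\|M^{-1/2}X^T\|\le1$. This gives
$$\|\beta'-\beta\|=O(\delta/\gamma)\,Z. \tag{10}$$

*Error from the columns.* The $k$-th eigenvalue $s$ of $G$ is within $2\delta\sigma^2$ of $\sigma^2$, and the next is at most $(1-\gamma/2)s$. Put $M'=G+s$. By (9), $\pm(\hat G-G)\preceq20\delta M'$. Also
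$$\|M'^{-1/2}\tilde y\|\le\|\beta\|+\|\tilde\varphi\|/\sqrt s=O(Z).$$
Since $\|R^TM'^{-1/2}\|\le1$, Lemma 4 gives
$$\|R^Tz-\beta'\|=O(\delta/\gamma)\,Z,\qquad z^TM'z=O(Z^2).$$
By (8), $\|R^Tz-\hat\beta\|^2\le z^T(4\delta G+4\lambda)z=O(\delta Z^2)$. The total error is $O(\delta/\gamma+\sqrt\delta)\,Z\le\epsilon Z$.

*Cost.* Every level reached has $\lambda_\ell\ge\delta\sigma^2/4$. By (1),
$$W_m(\ell)\le L\,(4/\delta)^m\,\Phi_m .$$
Steps 2–4 call Lemma 5 with $c\lambda_\ell=\tilde O(\delta^{-3})$. Steps 2–5 work with $\tilde O(D_\ell\delta^{-3})$ rows and columns. Hence each level takes $\tilde O(W_2(\ell))\operatorname{poly}(1/\delta)$ queries and $\tilde O(W_3(\ell))\operatorname{poly}(1/\delta)$ operations.

There are $\tilde O(1)$ calls to Lemma 5 in all. With probability at least $1-10^{-4}$, none exceeds its expected cost by more than a factor $\tilde O(1)$.

If the loop ends without stopping, then $(nd)^2=O(K/\delta)$. The exact computation is then within the stated bounds.

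*Entries and samples.* To compute $\hat\beta(j)$, evaluate $\hat\rho(j)$, read $c_j$, and test whether $j\in E$. Since $\rho_t(j)/\rho_\ell(j)\le\lambda_t/\lambda_\ell$, the cost is within the stated bounds by (5).

For sampling, compute $\zeta=2z^T\hat Gz+11\lambda\|z\|^2$. By (9), $z^T(G+\lambda)z\le\zeta=O(Z^2)$. By (8) and Cauchy–Schwarz,
$$\hat\beta(j)^2/\zeta\le80\hat\rho(j)/(\delta\lambda)\qquad\text{for all }j .$$
Draw a column sample whose intensity is the right side. Keep each member with probability equal to the ratio of the two sides. The result has intensity $\hat\beta(j)^2/\zeta$, so it is nonempty with probability $\Omega(\|\hat\beta\|^2/Z^2)$. Repeat until it is nonempty and return a uniformly random member. That member has distribution exactly $\mathcal D_{\hat\beta}$. ∎

**Proof of Theorem 2.** We replace Algorithm 1 by an estimator that uses rows only. Suppose that $\rho_{\ell-1}\le\hat\rho_{\ell-1}\le18\rho_{\ell-1}$, and put $\lambda=\lambda_\ell$. Draw a row sample $R$ with intensity $4L\hat\rho_{\ell-1}/\lambda$ and read it in full, using $\tilde O(dD_\ell)$ queries. The known matrix $T=\lambda(R^TR+\lambda)^{-1}$ satisfies $0\preceq T\preceq I$. By Lemma 2, w.h.p. every row has
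$$x_i^TTx_i\in[\rho_\ell(i)/3,\ 2\rho_\ell(i)].$$

Let $x=x_i/\|x_i\|$ and $\mu=x^TTx$. Draw $m$ indices $j$ from $\mathcal D_x$, and let $v$ be the average of the corresponding standard basis vectors, each divided by $x(j)$. Let $v'$ be an independent copy. Then $\mathbb Ev=x$ and $\mathbb Evv^T\preceq xx^T+I/m$. Hence $v^TTv'$ has mean $\mu$ and variance at most
$$\frac{2x^TT^2x}{m}+\frac{\operatorname{tr}T^2}{m^2}\le\frac{2\mu}m+\frac d{m^2}.$$
For $m\ge40\sqrt d/\mu$, the variance is at most $\mu^2/16$. Since $\mu\ge\hat\rho_{\ell-1}(i)/(108\|x_i\|^2)$, we can choose such an $m$ of order $\sqrt d\,\|x_i\|^2/\rho_\ell(i)$.

Multiply the median of $L$ estimates by $6\|x_i\|^2$. W.h.p. the result lies in $[\rho_\ell(i),18\rho_\ell(i)]$ for all $i$. Let $\hat\rho_\ell$ be the minimum of this value and $\hat\rho_{\ell-1}$.

With this estimator, the sampler of Lemma 5 makes an expected
$$\tilde O\Big(c\sum_{s\le\ell}\sum_i\rho_s(i)\frac{\sqrt d\,\|x_i\|^2}{\rho_s(i)}\Big)=\tilde O(c\sqrt d\,F)$$
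queries. At each level, carry out step 2 of Algorithm 2 and read $R$ in full. Apply the test of step 5 to $G$ itself, and output $\beta'$. The analysis of the stopping level, of the end of the loop, and of the error (10) is unchanged. Since $\lambda\ge\delta\sigma^2/4$ throughout, $D_\ell\le4D/\delta$. The total is $\tilde O(\sqrt d\,K+dD)\operatorname{poly}(1/\delta)$ queries. ∎

## 5 Lower Bounds

We use the following known results.

**Fact A** ([7], Theorem 1.2 and the explicit constants after it). *For every large power of four $m$, there is a family of invertible matrices of order $\Theta(m)$ and condition number at most $10.5$, with a fixed right-hand side, on which sampling from the solution within total variation distance $1/100$ requires $\Omega(m^2/\log m)$ classical queries.*

**Fact B** ([1], Theorem 2 applied to Real Forrelation). *Let $H$ be the orthogonal Walsh–Hadamard matrix of order $r$, and let $f,g$ be independent standard Gaussian vectors in $\mathbb R^r$. Distinguishing $(f,Hf)$ from $(f,g)$ with bounded error requires $\Omega(\sqrt r/\log r)$ classical coordinate queries.*

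As in [7], the instances that we construct have entries of known magnitude. Norms and samples then carry no information, and each query reveals at most one sign.

**Proof of Theorem 3(a).** Here $Z=\|\beta\|$, $\gamma=1$ and
$$\Phi_2=O\Big(\Big(\sum_{l\le k}(k/l)^{\alpha/2}\Big)^2\Big)=\tilde O(k^{\max\{\alpha,2\}}).$$
If $\|\hat\beta-\beta\|\le\epsilon\|\beta\|$, then $\mathcal D_{\hat\beta}$ and $\mathcal D_\beta$ are within total variation distance $\epsilon$. Theorem 1 with $\epsilon=1/200$, stopped after a large constant times its cost bound, gives the classical upper bound. The quantum upper bound is the $\tilde O(\sqrt K)$ algorithm of [8].

For the first lower bound, let $m=\lceil k^\alpha\rceil+1$. Take the $2\times m$ all-ones matrix and change a hidden entry $(2,j^*)$ to $-1$. Its squared singular values are $2m-2$ and $2$. For the response $(1,-1)$, the minimum-norm solution is the $j^*$-th standard basis vector.

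Scale this matrix by $(2k^\alpha)^{-1/2}$, and take its direct sum with $\operatorname{diag}(l^{-\alpha/2})_{l=2}^{k-1}$. Extend the response by zeros. The system lies in the class, and a sample from its solution reveals $j^*$. Unstructured search requires $\Omega(m)$ classical queries and $\Omega(\sqrt m)$ quantum queries [18].

For the second lower bound, take the family of Fact A with order $N=\Theta(k)$ and $N\le k/2$. Scale it to have squared Frobenius norm $Nk^{-\alpha}$. All its squared singular values are then $\Theta(k^{-\alpha})$. Take the direct sum with $\operatorname{diag}(l^{-\alpha/2})_{l=1}^{k-N}$, and extend the response by zeros. This system lies in the class and requires $\Omega(k^2/\log k)$ classical queries. ∎

**Proof of Theorem 3(b).** The upper bound is Theorem 2, since $D\le d$. Fact A, with order a small constant times $d$ and padded with zero columns, gives $\Omega(d^2/\log d)$. It remains to prove $\tilde\Omega(\sqrt d\,K)$. We hide one instance of Fact B among many rows, following the OR construction in [1], and write the Gaussians in binary so that all magnitudes are known.

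*Encoding.* Put $b=\lceil\log_2K\rceil$ and $M=3\sqrt{\ln K}$. Every number in $[-M,M]$ is within $M2^{-b}$ of $a^Tw$ for some $w\in\{\pm1\}^b$, where $a=(M2^{-l})_{l=1}^b$. We thus encode a pair $(f,g)$ as a vector in $\{\pm1\}^m$, with $m=2rb$. The matrix
$$C=\frac{[-H\ \ I]\otimes a^T}{\sqrt2\,\|a\|}$$
has $r$ orthonormal rows. Let $\Pi=C^TC$ and $s=\sqrt r/(4M)$.

Let $S$ have $N\le K$ rows, each encoding an independent pair. In the *null case*, all pairs have the form $(f,Hf)$. In the *planted case*, one row $w$ encodes a pair of independent Gaussians instead. With probability $1-o(1)$, all the Gaussians lie in $[-M,M]$, and the following hold.

- Each row that encodes $(f,Hf)$ has a projection under $\Pi$ of norm at most $3\sqrt r\,2^{-b}$. Together these projections have Frobenius norm at most $s/2$.
- The planted row has $\|\Pi w\|\ge\sqrt r/M=4s$, because $\|g-Hf\|\ge1.3\sqrt r$.

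Define
$$Y=\begin{pmatrix}S\\ \sqrt{2m}\,(I-\Pi)\end{pmatrix},\qquad X=Y\oplus(s),\qquad y=(0,\dots,0,s)^T,\qquad k=m-r+1 .$$

*Null case.* Restricting $Y$ to the kernel and to the range of $\Pi$ shows that $\sigma_{k-1}(Y)\ge\sqrt{2m}$ and $\sigma_k(Y)\le s/2$. The $k$-th component of $X$ is therefore the last coordinate. So $\beta$ is the last standard basis vector, and $Z=1$.

*Planted case.* Let $v=t\,\Pi w/\|\Pi w\|+v'$ with $v'\in\ker\Pi$. Since $\|w\|^2=m$,
$$\|Yv\|^2\ge(w^Tv)^2+2m\|v'\|^2\ge8s^2t^2+m\|v'\|^2\ge4s^2\|v\|^2 .$$
These vectors form a space of dimension $k$, so $\sigma_k(Y)\ge2s$. On its orthogonal complement, $Y$ has norm at most $s/2$. The last coordinate is now component $k+1$ of $X$. So $\beta=0$ and $Z\le1/2$.

*Parameters.* In both cases $\sigma_{k+1}(X)\le\sigma_k(X)/2$, and
$$\|X\|_F^2/\sigma_k^2\le(Nm+2m^2+s^2)/s^2=O\big((N+r)\log^3K\big).$$
We can choose $N=\tilde\Theta(K)$ and a power of two $r=\tilde\Theta(d)$, tending to infinity, so that this ratio is at most $K$ and $m+1\le d$. Zero columns bring the width to $d$.

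*Reduction.* The last entry of $\hat\beta$ distinguishes the two cases. Suppose that a PCR algorithm makes at most $Q$ queries. Given an instance of Fact B, place it in a uniformly random row of $S$ and generate the other rows as in the null case. Each query to that row is simulated by one query to the instance. If the row is queried more than $100Q/N$ times, stop and answer "independent". Otherwise answer according to $\hat\beta$.

In the null case the position of the row is independent of the run, so the cutoff is reached with probability at most $1/100$. In the planted case the cutoff gives the correct answer. This is a bounded-error distinguisher with at most $100Q/N$ queries. By Fact B,
$$Q=\Omega(N\sqrt r/\log r)=\tilde\Omega(\sqrt d\,K).\qquad∎$$

## 6 Conclusion

With the standard sampling data structure, PCR needs at most about $KD$ classical queries, and fewer when the spectrum decays. At fixed accuracy, a super-quadratic quantum speedup over these algorithms for low-rank linear systems therefore requires many significant directions. Ill-conditioning alone does not provide one.

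Some questions remain open. The polynomial in $1/(\epsilon\gamma)$ is not optimized, and it is worse than in [4, 10]. The operation count $\Phi_3$ can exceed $K^2$ when the spectrum is nearly flat, and the earlier algorithms are faster there.

The bound $\Phi_2$ is also not optimal for every spectrum. Theorem 2 beats it for tall matrices with a long plateau far above $\sigma_k$. On the other hand, the nuclear norm in Theorem 1 cannot be replaced by a Schatten $p$-norm with $4/3<p\le2$. The hard instances for the term $\sqrt d\,K$ have $\|X-X_k\|_F=O(\sigma)$ and $\|X_k\|_p^2/\sigma^2\le d^{2/p-1}K$, which is polynomially smaller than $\sqrt d\,K$. We do not know the exact dimension-free complexity for an arbitrary spectrum.
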